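# A DOUBLE-PHASE AUGMENTED LAGRANGIAN METHOD WITH A CERTIFIED SWITCH: CONVERGENCE BOUNDS FOR RANDOMLY PERTURBED NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The paper concerns nonconvex problems with $n$ variables and $m$ inequality constraints. The solutions are assumed to lie inside a known box, and the second derivatives to be Lipschitz continuous with known bounds. An algorithm of two phases is described. The first phase minimizes augmented Lagrangian functions globally, to a limited accuracy. The second phase solves strictly convex quadratic programs. The switch between them is certified: once it is made, the global solution is known to be unique, and the second phase, with exact Hessians, converges to it quadratically.

The switch is shown to occur exactly under the regularity hypotheses of Wierzbicki's convergence theorem. The main result removes these hypotheses for randomly perturbed problems. Let the linear term of the objective and the right-hand sides be perturbed uniformly by at most $\sigma$. Then the switch occurs with probability one. With probability $1-\delta$, the penalty coefficient, the reciprocal accuracy of the first phase and the constant of quadratic convergence are bounded, for fixed $m$, by a polynomial in $n$, $1/\sigma$, $1/\delta$ and the bounds on the data. The degree of this polynomial is proportional to $m$.

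## 1. INTRODUCTION

Wierzbicki [15] combined a shifted penalty method with successive quadratic approximations of an augmented Lagrangian function. His Theorem 1 asserts convergence to the global solution, eventual use of the second phase alone, and rates up to the quadratic one. It assumes that the solution is unique, that the active gradients have full rank, and that the Hessian of the Lagrangian is positive definite on the subspace tangent to the strongly active constraints. Three questions remain.

A. When can the first phase be abandoned safely? The test in [15] measures only the residual of the Kuhn–Tucker conditions, so it cannot tell the global solution from another Kuhn–Tucker point.

B. Can the regularity hypotheses be dispensed with? For the full rank postulate, this is asked at the end of [15].

C. How large must the penalty coefficient be, and how accurate the first phase, before fast convergence begins? The theorem gives no bound.

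Much is known about B. Stabilized quadratic approximation methods converge superlinearly under a second-order sufficient condition alone [6,16], and have been globalized by augmented Lagrangians [7,8]. Quadratically constrained subproblems allow this condition to be replaced by quadratic growth together with the Mangasarian–Fromovitz condition [1]. These results retain a second-order hypothesis at the limit. They neither certify global optimality nor bound the time at which the fast rate sets in. As to A, augmented Lagrangian methods with global subproblems are studied in [3], and regions free of other solutions are constructed in [10]. The test used below is of the latter kind.

The closest earlier result is that of Spingarn and Rockafellar [12]. For a $C^2$ objective and $C^n$ constraints, they show that all local minimizers are regular for almost all linear and right-hand side perturbations; see [5] for semialgebraic problems. This is a qualitative statement. Its global version under weaker smoothness can also be obtained by combining Clarke's theorem on almost everywhere calmness [4] with Sard's theorem for the Kuhn–Tucker map. However, volume estimates of that kind integrate over all $n$ variables and yield constants exponential in $n$. The estimates in the quantitative Sard theorem [17] also deteriorate with $n$. Polynomial bounds under random perturbations are known for linear programming [11] and for binary optimization [2].

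In this paper such bounds are obtained for smooth nonconvex problems with a fixed number of constraints. To my knowledge, no bound polynomial in $n$ was previously available for them. The central step is Lemma 3, an estimate of Sard type for the active gradients at the *global* solution. It needs only Lipschitz second derivatives, whatever the dimension. It leads to answers to A, B and C in Theorem 1, and to a polynomial bound on the whole computation for perturbed separable problems.

The answer to B is probabilistic. Exactly degenerate problems form an exceptional set of measure zero, and for them the local results quoted above are not superseded.

## 2. PRELIMINARIES

### 2.1. The problem and its Lagrangian functions

Let $Q=[-2,2]^n$ and $m\ge1$. The problem is

$$(1)\qquad \underset{x\in X_0}{\text{minimize}}\ f(x);\qquad X_0=\{x\in Q:\ g(x)\le0\in\mathbb R^m\}.$$

A *solution* always means a global one, and $\hat f$ is the optimal value. Norms are Euclidean or induced, a star denotes transposition, and $\mathbf 1$ is a vector of ones. Two assumptions are made throughout.

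**(H1)** A number $K\ge\max(n,m,100)$ is known with the following property. For $\varphi=f$, and for $\varphi=\langle u,g\rangle$ with any $\|u\|\le1$, the quantities $|\varphi|$, $\|\nabla\varphi\|$, $\|\nabla^2\varphi\|$ and the Lipschitz constant of $\nabla^2\varphi$ on $Q$ are at most $K$.

**(H2)** The set $X_0$ is nonempty and all solutions lie in $[-1,1]^n$.

Up to scaling, (H2) takes the place of the bounded level sets of [15]. The normal and augmented Lagrangian functions are

$$L(y,x)=f(x)+\langle y,g(x)\rangle,\qquad \Lambda(y,\rho,x)=f(x)+\frac{\|(\rho g(x)+y)_+\|^2-\|y\|^2}{2\rho}.$$

For $y\ge0$, a comparison of components gives

$$(2)\qquad \Lambda(y,\rho,x)\le f(x)\ \text{ on }X_0,\qquad \Lambda(y,\rho,x)\ge f(x)+\frac\rho2\|g(x)_+\|^2-\frac{\|y\|^2}{2\rho}\ \text{ on }Q.$$

The Jacobian matrix of $g$ is $J(x)$, and $J_A$, $g_A$ consist of the rows with indexes in $A$. Put $s(J)=\min_{\|u\|=1}\|J^*u\|$, with $s=+\infty$ if there are no rows. If $s(J)>0$, the matrix $J^+=J^*(JJ^*)^{-1}$ has norm $1/s(J)$.

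### 2.2. A measure of regularity

For a solution $\hat x$ with a Kuhn–Tucker multiplier $\hat y$, write

$$\hat A=\{i:g_i(\hat x)=0\},\qquad \hat S=\{i:\hat y_i>0\},\qquad \hat H=L_{xx}(\hat y,\hat x).$$

The regularity hypotheses of [15] are:

**(W)** The solution $\hat x$ is unique, $s(J_{\hat A}(\hat x))>0$, and $\hat H$ is positive definite on $\ker J_{\hat S}(\hat x)$.

Call the problem *$\kappa$-regular*, where $0<\kappa\le1$, if it has a solution and a multiplier such that

- (R1) $f(x)+\kappa^{-1}\|g(x)_+\|\ge\hat f+\kappa\|x-\hat x\|^2$ for all $x\in Q$;
- (R2) $\|\hat y\|\le1/\kappa$ and $s(J_{\hat A}(\hat x))\ge\kappa$;
- (R3) each of the numbers $\hat y_i$ and $-g_i(\hat x)$ is either zero or at least $\kappa$;
- (R4) $\langle p,\hat Hp\rangle\ge\kappa\|p\|^2$ on $\ker J_{\hat S}(\hat x)$.

Weakly active constraints are allowed.

**Lemma 1.** *If (W) holds, the problem is $\kappa$-regular for some $\kappa>0$.*

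*Proof.* Only (R1) needs an argument. For large $\rho$, the function $L(\hat y,\cdot)+\frac\rho2\|g_{\hat S}\|^2$ has zero gradient and a positive definite Hessian at $\hat x$. Near $\hat x$ one has $\hat y_ig_i+\frac\rho2g_i^2\le2\hat y_i(g_i)_+$ for $i\in\hat S$. Thus (R1) holds on an open neighborhood $U$ of $\hat x$ for all small $\kappa$.

On $Q\setminus U$, the difference between the two sides of (R1) is continuous in $x$ and increases as $\kappa$ decreases. By uniqueness, it is eventually positive at each point. Compactness finishes the proof. ∎

### 2.3. Two estimates of measure

**(M1)** Let $\varphi:\mathbb R\to\mathbb R$ be monotone with oscillation at most $V$. The set of $\tau$ such that $|\varphi(\tau+t)-\varphi(\tau)|>T|t|$ for some $t$ has measure at most $6V/T$.

This follows from the Hardy–Littlewood inequality [9, Theorem 7.4]. For a finite measure $\nu$ on the line, that inequality bounds the measure of $\{\tau:\sup_{t>0}\nu((\tau-t,\tau+t))/(2t)>\lambda\}$ by $3\nu(\mathbb R)/\lambda$. Take the Stieltjes measure of $\varphi$ and $\lambda=T/2$.

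**(M2)** A slab $\{\zeta:|\langle u,\zeta-\zeta_0\rangle|\le W\}$ with $\|u\|=1$ occupies at most the fraction $2\sqrt d\,W/h$ of a coordinate cube of side $h$ in $\mathbb R^d$.

To see this, integrate first along a coordinate with $|u_i|\ge1/\sqrt d$.

## 3. REGULARITY OF PERTURBED PROBLEMS

Let $0<\sigma\le1$, and let $(a,b)$ be uniformly distributed on $\Omega=[0,\sigma]^{n+m}$. Consider

$$(3)\qquad \text{minimize}\ F(x)=f(x)+\langle a,x\rangle\quad\text{subject to}\quad x\in Q,\ g(x)\le b.$$

Suppose that all these problems satisfy (H1), with the same $K$, and (H2). Fix $\delta\in(0,1]$ and put

$$(4)\qquad \mu=\frac{\sigma\delta}{2^mK}\le\frac1{200},\qquad N=\mu^{-18m}.$$

All exceptional sets below are Borel sets. In particular, by monotonicity the variable $t$ in (M1) may be restricted to rational values.

### 3.1. Global growth of an exact penalty function

Let $G_1$ be the set of $(a,b)\in\Omega$ for which some feasible $\hat x$ satisfies

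$$(5)\qquad F(x)+\mu^{-3}\|(g(x)-b)_+\|\ge F(\hat x)+\mu^3\|x-\hat x\|^2\quad\text{for all }x\in Q.$$

The set $G_1$ is closed. On it, $\hat x$ is the unique solution and depends continuously on $(a,b)$.

The first half of the next proof is a quantitative form of the argument in [4]. The second half is a continuous counterpart of the winner gap estimate of [2]. Monotonicity along coordinate lines is used in a related way in [13].

**Lemma 2.** *The probability of $\Omega\setminus G_1$ is at most $\delta/10$.*

*Proof.* Put $T=\mu^{-2}$. Let $v(a,b)$ be the optimal value of (3), which is defined for all $b\ge0$.

Fix $a$. The cube $[0,\sigma]^m$ is covered by the rays $b_0+\tau\mathbf 1$, $\tau\ge0$, with $b_0$ in one of its $m$ lower faces, and these parametrizations preserve volume. Along each ray, $v$ is nonincreasing with oscillation at most $2K$. Extend it by a constant to $\tau<0$ and apply (M1). Except with probability $12mK/(\sigma T)\le6\delta\mu$,

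$$v(a,b+t\mathbf 1)\ge v(a,b)-Tt\quad\text{for all }t\ge0.$$

Taking $t=\|(g(x)-b)_+\|$ gives $F(x)+T\|(g(x)-b)_+\|\ge v(a,b)$ on $Q$. Consequently the minimizers on $Q$ of

$$\Phi(x)=F(x)+2T\|(g(x)-b)_+\|$$

are exactly the solutions of (3).

Now fix $b$ and regard $w(a)=\min_Q\Phi$ as a function on $\mathbb R^n$. It is concave. Along each coordinate line its right derivative is nonincreasing, with values in $[-2,2]$. Except with probability $24n/(\sigma T)\le12\delta\mu$, the point $a$ avoids the exceptional set of (M1) on all $n$ coordinate lines through it.

At such a point the partial derivatives of $w$ exist. They equal the coordinates of any minimizer $\hat x$, because $w(a+p)\le w(a)+\langle p,\hat x\rangle$ for all $p$. Integration gives, for the unit vectors $e_j$,

$$w(a+te_j)\ge w(a)+t\hat x_j-Tt^2/2.$$

By concavity,

$$w(a+p)\ge\frac1n\sum_jw(a+np_je_j)\ge w(a)+\langle p,\hat x\rangle-\frac{nT}2\|p\|^2.$$

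Also $\Phi(x)+\langle p,x\rangle\ge w(a+p)$ for $x\in Q$. The choice $p=(\hat x-x)/(nT)$ yields

$$\Phi(x)\ge\Phi(\hat x)+\|x-\hat x\|^2/(2nT).$$

Since $2T\le\mu^{-3}$ and $2nT\le\mu^{-3}$, inequality (5) holds outside both exceptional events. Their total probability is at most $18\delta\mu\le\delta/10$. ∎

Two consequences of (5) will be needed. First, $\hat x$ is an interior minimizer of the left-hand side of (5). The first-order condition for this function supplies a Kuhn–Tucker multiplier with $\|\hat y\|\le\mu^{-3}$.

Secondly, let $(a,b),(a',b')\in G_1$ have solutions $x,x'$, and write $\Delta x=x'-x$, and similarly for other quantities. Apply (5) for each problem at the solution of the other, and add:

$$(6)\qquad 2\mu^3\|\Delta x\|^2\le2\mu^{-3}\|\Delta b\|-\langle\Delta a,\Delta x\rangle.$$

### 3.2. The full rank postulate

By (6), a change of order $h$ in $b$ moves the solution by at most order $\sqrt h$. A first-order expansion of the constraints then has an error of order $h$, which is too large to give information about $b$. The trapezoidal rule gains the missing order, provided that the singular values of the active Jacobian have a gap.

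Let $G_2$ be the part of $G_1$ on which $s(J_{\hat A}(\hat x))>1/N$, where $\hat A$ is the active set of (3).

**Lemma 3.** *The probability of $G_1\setminus G_2$ is at most $\delta/10$.*

*Proof.* Put $\omega=\mu^{18}$, so that $1/N=\omega^m$. By the singular values of $J_A$ we mean the $|A|$ square roots of the eigenvalues of $J_AJ_A^*$.

On $G_1\setminus G_2$, the least singular value of the active Jacobian is at most $\omega^m$, and there are at most $m-1$ others. Hence one of the $m$ intervals

$$(\omega^{j+1},\omega^j],\qquad 0\le j<m,$$

contains none of them. Say that $(a,b)\in G_1\setminus G_2$ has *type* $(A,j)$ if its active set is $A$ and the $j$-th interval contains no singular value. There are at most $m2^m$ types.

Fix a type, fix $a$, and put $\alpha=\omega^j$. Divide $[0,\sigma]^m$ into equal cubes of side $h$, chosen so that the number $R$ defined by $R^2=\mu^{-6}\sqrt m\,h$ satisfies

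$$(7)\qquad \tfrac12\alpha\sqrt\omega\le R\le\alpha\sqrt\omega.$$

This is possible because the largest admissible $h$ is less than $\sigma$.

In a cube that contains a point $b$ of the given type, keep $b$ fixed and let $b'$ be any other such point. Write $J=J_A(x)$ and $J'=J_A(x')$. By (6), $\|\Delta x\|\le R$. Since $g_A(x')-g_A(x)=\Delta b_A$, Taylor's formula gives

$$(8)\qquad \|J'\Delta x\|\le\|\Delta b\|+KR^2/2\le KR^2.$$

Choose a unit vector $u$, independent of $b'$, with $\|J^*u\|\le\omega\alpha$. Then $\|J'^*u\|\le\omega\alpha+KR$. Split $u=u_1+u_2$ along the eigenspaces of $J'J'^*$, where $u_1$ corresponds to singular values at most $\omega\alpha$ and $u_2$ to those greater than $\alpha$. No other singular values occur. Thus

$$\|J'^*u_1\|\le\omega\alpha,\qquad \|u_2\|\le\omega+KR/\alpha.$$

Together with (8), this gives

$$(9)\qquad |\langle u,J'\Delta x\rangle|\le\omega\alpha R+(\omega+KR/\alpha)KR^2.$$

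Put $\psi(t)=\langle u,g_A(x+t\Delta x)\rangle$. Its second derivative has Lipschitz constant at most $KR^3$, so

$$\Big|\psi(1)-\psi(0)-\frac{\psi'(0)+\psi'(1)}2\Big|=\Big|\int_0^1(\tfrac12-t)\psi''(t)\,dt\Big|\le\frac{KR^3}{12}.$$

Here $\psi(1)-\psi(0)=\langle u,\Delta b_A\rangle$ and $|\psi'(0)|\le\omega\alpha R$, while $|\psi'(1)|$ is bounded by (9). Using (7), $\alpha\le1$ and $K\ge100$, one obtains

$$|\langle u,\Delta b_A\rangle|\le\omega\alpha R+\frac{\omega KR^2}2+\frac{K^2R^3}{2\alpha}+\frac{KR^3}{12}\le K^2\sqrt\omega\,R^2=K^2\mu^3\sqrt m\,h.$$

All points of the given type in the cube therefore lie in one slab. By (M2) they fill at most the fraction $2mK^2\mu^3$ of the cube. Integrate over $a$ and sum over the types. The resulting probability is at most

$$2m^22^mK^2\mu^3\le\tfrac94(2^mK\mu)^2\mu\le\delta/10.\qquad∎$$

### 3.3. Margins of strict complementarity

**Lemma 4.** *With probability at least $1-\delta$, problem (3) is $\kappa$-regular with $\kappa=N^{-24}=\mu^{432m}$.*

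*Proof.* On $G_2$ the multiplier is unique. By (5), $\hat x$ also minimizes $F(x)-\mu^3\|x-\hat x\|^2$ over the feasible set. The second-order necessary condition under the full rank postulate gives

$$(10)\qquad \langle p,\hat Hp\rangle\ge2\mu^3\|p\|^2\quad\text{on }\ker J_{\hat A}(\hat x).$$

It remains to show that small multipliers of active constraints, and small slacks of inactive ones, are improbable.

Consider two points of $G_2$ with the same active set $A$, whose difference $\Delta=(\Delta a,\Delta b)$ satisfies $\|\Delta\|\le N^{-21}$. Let $(x,y)$ and $(x',y')$ be their Kuhn–Tucker pairs. Evaluate $J$ and $H=L_{xx}$ at the first pair, and put $\zeta=\|(\Delta x,\Delta y)\|$. Subtraction of the stationarity equations, and Taylor's formula, give

$$(11)\qquad H\Delta x+J_A^*\Delta y_A=-\Delta a+r_1,\qquad J\Delta x=g(x')-g(x)+r_2,$$

where

$$\|r_1\|+\|r_2\|\le\tfrac12K(2+\mu^{-3})\|\Delta x\|^2+K\|\Delta x\|\|\Delta y\|\le N\zeta^2.$$

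The system $Hp+J_A^*q=c_1$, $J_Ap=c_2$ satisfies

$$(12)\qquad \|(p,q)\|\le N^6\|c\|,\qquad c=(c_1,c_2).$$

Indeed, $\|H\|\le N$ and $\|J_A^+\|\le N$. The component of $p$ orthogonal to $\ker J_A$ has norm at most $N\|c\|$. By (10), the other component has norm at most $N(1+N^2)\|c\|$. Hence $\|p\|\le2N^3\|c\|$, and $q=J_A^{+*}(c_1-Hp)$ has norm at most $3N^5\|c\|$.

From (6) and $\|\Delta x\|\le2\sqrt n$ one has $\|\Delta x\|^2\le N\|\Delta\|\le N^{-20}$. Moreover,

$$J_A^*\Delta y_A=-\Delta a-\big(\nabla_xL(y',x')-\nabla_xL(y',x)\big),$$

so $\|\Delta y\|\le N(\|\Delta\|+N\|\Delta x\|)$. Thus $\zeta\le3N^{-8}$. Now (11) and (12) imply

$$\zeta\le N^6\|\Delta\|+N^7\zeta^2\le N^6\|\Delta\|+3\zeta/N.$$

Therefore

$$(13)\qquad \zeta\le2N^6\|\Delta\|,\qquad \|r_1\|+\|r_2\|\le4N^{13}\|\Delta\|^2.$$

Say that a point of $G_2$ has *type* $(A,i)$ if its active set is $A$, and either $i\in A$ and $\hat y_i<\kappa$, or $i\notin A$ and $b_i-g_i(\hat x)<\kappa$. Fix a type and put $S=A\setminus\{i\}$, $A'=A\cup\{i\}$. Divide $\Omega$ into equal cubes of side $h\in[N^{-22}/2,\,N^{-22}]$. Their diameter is at most $N^{-21}$.

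In each cube containing points of this type, fix one such point and compare the others with it. If $i\in A$, then $|\Delta y_i|\le\kappa$. If $i\notin A$, then $|g_i(x')-g_i(x)-\Delta b_i|\le\kappa$. In either case, (11) and (13) show that $(-\Delta a,\Delta b_{A'})$ lies within

$$W=4N^{13}(n+m)h^2+K\kappa$$

of the range of the fixed linear map

$$(p,q)\mapsto(Hp+J_S^*q,\ J_{A'}p),\qquad \mathbb R^{n+|S|}\to\mathbb R^{n+|S|+1}.$$

This range is a proper subspace. Hence the points of the given type lie in a slab of half-width $W$. By (M2), their share of the cube is at most

$$8(n+m)^{3/2}N^{-9}+4\sqrt{n+m}\,KN^{-2}\le1/N.$$

There are at most $m2^m\le1/\mu$ types, so their total probability is at most $1/(\mu N)\le\delta/10$.

At every remaining point of $G_2$, condition (R3) holds and $\hat S=\hat A$. Then (R4) follows from (10), and (R1), (R2) follow from (5), the bound on $\hat y$ and the definition of $G_2$. Lemmas 2 and 3 complete the estimate of the probability. ∎

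## 4. QUADRATIC APPROXIMATIONS NEAR A SOLUTION

Return to problem (1). The estimates of this section are of a standard kind, but their constants must be explicit.

Fix $0<\theta\le1/K$ and $z\in Q$, and put $A=\{i:g_i(z)\ge-\theta\}$. The first test is

$$\text{(T1)}\qquad s(J_A(z))\ge\theta.$$

Where $J_A(x)$ has full row rank, define $\lambda(x)$ by $\lambda_A(x)=-J_A(x)^{+*}\nabla f(x)$ and $\lambda_i(x)=0$ for $i\notin A$. Put

$$S=\{i\in A:\lambda_i(z)\ge\theta\},\qquad B(x)=L_{xx}(\lambda(x),x)+\theta^{-7}J_S(x)^*J_S(x).$$

The second test is

$$\text{(T2)}\qquad B(z)\succeq\theta I.$$

**Lemma 5.** *Let (T1) hold, and let $\hat x$ be a solution with $\|z-\hat x\|\le\theta^{11}$. Then $\hat A\subset A$, the full rank postulate holds at $\hat x$, $\hat y=\lambda(\hat x)$, and $S\subset\hat S$. If $e=x-\hat x$ satisfies $\|e\|\le\theta^{11}$, then*

$$(14)\qquad s(J_A(x))\ge\theta/2,\qquad \|\lambda(x)-\hat y\|\le6\theta^{-4}\|e\|,$$

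$$(15)\qquad \|L_{xx}(\lambda(x),x)-\hat H\|\le7\theta^{-5}\|e\|,\qquad \|B(x)-B(\hat x)\|\le\theta/16.$$

*Proof.* For $i\notin A$ one has $g_i(\hat x)<-\theta+K\theta^{11}<0$. Also $s(J_A(x))\ge\theta-2K\theta^{11}\ge\theta/2$. So the interior point $\hat x$ has a unique multiplier, and it equals $\lambda(\hat x)$.

Further, $\|\lambda(x)\|\le2\theta^{-2}$ and $K(1+2\theta^{-2})\le3\theta^{-3}$. The identity

$$\lambda_A(x)-\hat y_A=-J_A(x)^{+*}\nabla_xL(\hat y,x)$$

and the bound $\|\nabla_xL(\hat y,x)\|\le3\theta^{-3}\|e\|$ prove (14). At $x=z$ this gives $\|\lambda(z)-\hat y\|<\theta$, whence $S\subset\hat S$.

The first quantity in (15) is at most $K\|\lambda(x)-\hat y\|+3\theta^{-3}\|e\|\le7\theta^{-5}\|e\|$. The second is at most $(7\theta^{-5}+2K^2\theta^{-7})\theta^{11}\le3\theta^2\le\theta/16$. ∎

For a symmetric matrix $H$, consider the convexified subproblem of [15], with all functions evaluated at $x$:

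$$(16)\qquad \underset{p}{\text{minimize}}\ \ q(p)=\langle\nabla f,p\rangle+\tfrac12\langle p,Hp\rangle+\tfrac12\theta^{-7}\|g_S+J_Sp\|^2;\qquad g_A+J_Ap\le0.$$

**Lemma 6.** *In addition to the assumptions of Lemma 5, let (T2) hold. Let $\|e\|\le\theta^{11}$, and let $D=H-L_{xx}(\lambda(x),x)$ satisfy $\|D\|\le\theta/8$. Then (16) is feasible and strictly convex, and its solution $p$ satisfies*

$$(17)\qquad \|x+p-\hat x\|\le2\theta^{-1}\|De\|+\theta^{-7}\|e\|^2\le\tfrac12\|e\|.$$

*Proof.* By (T2) and (15), the Hessian $B(x)+D$ of $q$ is at least $(\theta/2)I$. Put

$$w=g_A(x)-J_A(x)e-g_A(\hat x),\qquad p^\circ=-e-J_A^+w.$$

Then $\|J_A^+w\|\le\theta^{-2}\|e\|^2$ and $g_A+J_Ap^\circ=g_A(\hat x)$. Thus $p^\circ$ is feasible. Since $g_S(\hat x)=0$, one has $\nabla q(p^\circ)=\xi-J_A^*\hat y_A$, where

$$\xi=\big(\nabla_xL(\hat y,x)-\hat He\big)-(H-\hat H)e-HJ_A^+w.$$

The first term has norm at most $\frac32\theta^{-3}\|e\|^2$, and $\|H\|\le4\theta^{-3}$. With (15), this gives $\|\xi\|\le\|De\|+12\theta^{-5}\|e\|^2$.

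Feasibility of $p$ and complementarity at $\hat x$ imply $\langle\hat y_A,J_A(p-p^\circ)\rangle\le0$. By strong convexity and the optimality of $p$,

$$\tfrac\theta2\|p-p^\circ\|^2\le-\langle\nabla q(p^\circ),p-p^\circ\rangle\le\|\xi\|\,\|p-p^\circ\|.$$

Hence $\|e+p\|\le\theta^{-2}\|e\|^2+2\|\xi\|/\theta$, which yields the first inequality in (17). The second follows from $\frac14+\theta^4\le\frac12$. ∎

## 5. A DOUBLE-PHASE ALGORITHM WITH A CERTIFIED SWITCH

The algorithm uses two subroutines: one for global minimization on $Q$ to a prescribed accuracy, and one for convex quadratic programming. Set $k=1$ and $\theta=1/K$.

### A. First Phase

Put $\varepsilon=\theta^{56}$ and $\rho=\theta^{-58}$. Choose any $y\ge0$ with $\|y\|\le1/\theta$.

**A1.** Find $z=z^k\in Q$ such that $\Lambda(y,\rho,z)\le\min_Q\Lambda(y,\rho,\cdot)+\varepsilon$.

**A2.** Find a number $\ell$ such that

$$\ell\le\min_{x\in Q}\big\{\Lambda(y,\rho,x)-\theta\|x-z\|^2\big\}\le\ell+\varepsilon.$$

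**A3.** Form $A$ and check (T1). If it holds, form $S$ and $z'=z-\theta^{26}J_A(z)^+\mathbf 1$, with $z'=z$ if $A$ is empty. Then check (T2) and

$$\text{(T3)}\qquad z'\in X_0,\qquad f(z')-\ell\le\theta^{23}.$$

If all three tests hold, keep $\theta$, $A$, $S$ and go to B. Otherwise halve $\theta$, increase $k$ by one and repeat A.

### B. Second Phase

Set $x^0=z$. For $j=0,1,\dots$, choose a symmetric $H^j$ such that $D^j=H^j-L_{xx}(\lambda(x^j),x^j)$ has norm at most $\theta/8$. Solve (16) at $x^j$ to obtain $p^j$, and set $x^{j+1}=x^j+p^j$.

*Comments.* The negative quadratic term in A2 rewards distance from $z$. If the minimum nevertheless stays close to the value at a feasible point, no solution can be far from $z$. This is the certificate that a test on the residual cannot provide.

The vector $y$ may be zero, or a safeguarded multiplier estimate from the preceding iteration. The exponents are chosen to make the proofs easy to check and are not intended for computation.

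## 6. CONVERGENCE PROPERTIES OF THE ALGORITHM

**Theorem 1.** *Suppose (H1) and (H2) hold.*

*a) If the second phase is never entered, every accumulation point of $\{z^k\}$ solves (1).*

*b) If it is entered, the solution $\hat x$ is unique, all subproblems are feasible and strictly convex, and the errors $e^j=x^j-\hat x$ satisfy*

$$\|e^0\|\le\theta^{11},\qquad \|e^{j+1}\|\le2\theta^{-1}\|D^je^j\|+\theta^{-7}\|e^j\|^2\le\tfrac12\|e^j\|.$$

*With exact Hessians, convergence is Q-quadratic and $\|e^j\|\le2^{-2^j}$.*

*c) The second phase is entered if and only if (W) holds. For a $\kappa$-regular problem, it is entered with $\theta\ge\min(1/K,\kappa/8)$.*

*d) Let all problems (3) with $(a,b)\in[0,\sigma]^{n+m}$, $0<\sigma\le1$, satisfy (H1) with the same $K$, and (H2). No other regularity is assumed. Then the second phase is entered for almost every $(a,b)$. If $(a,b)$ is uniformly distributed and $0<\delta\le1$, then with probability at least $1-\delta$ it is entered after at most*

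$$432\,m\log_2\frac{2^mK}{\sigma\delta}$$

*iterations of the first phase, and*

$$(18)\qquad \max\{\rho,\ \varepsilon^{-1},\ \theta^{-7}\}\le\Big(\frac{2^mK}{\sigma\delta}\Big)^{Cm},$$

*where $C$ is an absolute constant; $C=58\cdot433$ suffices.*

Some remarks may precede the proof. The dimension enters (18) only through $K$, so the bound is polynomial in $n$ when $m$ is fixed and the bounds on the data are polynomial in $n$.

The estimate in b) contains the counterparts of the conditional rates in [15]. It gives any prescribed asymptotic linear rate when $\|D^j\|$ is small enough, and superlinear convergence when $\|D^je^j\|=o(\|e^j\|)$. The price of the certificate is that $K$ must be known and that (T2) uses second derivatives.

Both perturbations in d) are needed. Perturbing $a$ alone does not separate two copies of an active constraint. Perturbing $b$ alone does not make the minimizer of a constant function unique.

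*Proof.* To prove a), note that $\|y\|^2/(2\rho)\le\varepsilon/2$. By (2) and A1,

$$f(z)+\tfrac\rho2\|g(z)_+\|^2\le\hat f+\tfrac32\varepsilon.$$

Here $f$ is bounded, $\rho\to\infty$ and $\varepsilon\to0$. So every accumulation point is feasible and optimal.

To prove b), let $\hat x$ be any solution. By (2), A2 and the feasibility of $z'$,

$$\ell\le\hat f-\theta\|\hat x-z\|^2\le f(z')-\theta\|\hat x-z\|^2.$$

Test (T3) gives $\|\hat x-z\|\le\theta^{11}$. Lemma 6 now applies inductively and proves the estimates. The iterates do not depend on which solution was called $\hat x$, and they converge to it. Therefore the solution is unique. If all $D^j$ vanish, then $\theta^{-7}\|e^j\|\le(\theta^4)^{2^j}$, which gives the last assertion.

To prove c), suppose first that the tests hold. Uniqueness follows from b), and full rank from Lemma 5. By (T2) and (15), $B(\hat x)$ is positive definite. Since $S\subset\hat S$, its quadratic form coincides with that of $\hat H$ on $\ker J_{\hat S}(\hat x)$. Thus (W) holds.

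For the converse and the bound on $\theta$, it suffices by Lemma 1 to show that a $\kappa$-regular problem passes all tests whenever $\theta\le\min(1/K,\kappa/4)$.

Combine (R1) with (2), and use $t/\kappa-\rho t^2/2\le1/(2\kappa^2\rho)\le\varepsilon/2$. This gives

$$(19)\qquad \Lambda(y,\rho,x)\ge\hat f+\kappa\|x-\hat x\|^2-\varepsilon\quad\text{on }Q.$$

Put $d=\|z-\hat x\|$. Since $\Lambda(y,\rho,z)\le\hat f+\varepsilon$, it follows that

$$d^2\le\varepsilon/(2\theta),\qquad d\le\theta^{27}/10,\qquad Kd\le\theta^{26}/10.$$

By (R3), $A=\hat A$. By (R2), $s(J_A(z))\ge\kappa-Kd\ge\theta$, which is (T1). Lemma 5 applies, and (14) together with (R3) gives $S=\hat S$.

Next, $\|\hat H\|\le K(1+1/\kappa)\le\theta^{-2}$. Write $p=p'+p''$, with $p'\in\ker J_S(\hat x)$ and $p''$ orthogonal to this kernel. By (R2), (R4) and $\kappa\ge4\theta$,

$$\langle p,B(\hat x)p\rangle\ge4\theta\|p'\|^2-2\theta^{-2}\|p'\|\|p''\|+(16\theta^{-5}-\theta^{-2})\|p''\|^2\ge2\theta\|p\|^2.$$

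Now (15) implies (T2).

It remains to verify (T3). One has $\|z'-z\|\le\sqrt m\,\theta^{25}\le\theta^{24}/10$, so $z'\in Q$. For $i\in A$,

$$g_i(z')\le Kd-\theta^{26}+\tfrac K2\|z'-z\|^2<0.$$

For $i\notin A$, $g_i(z')<-\theta+K\|z'-z\|<0$. Hence $z'\in X_0$, and

$$f(z')\le\hat f+K(d+\|z'-z\|)\le\hat f+\theta^{23}/5.$$

Finally, (19) and $\|x-z\|^2\le2\|x-\hat x\|^2+2d^2$ show that the minimum in A2 is at least $\hat f-\varepsilon-2\theta d^2\ge\hat f-2\varepsilon$. Thus $\ell\ge\hat f-3\varepsilon$, and (T3) follows.

To prove d), apply Lemma 4 and c). With probability at least $1-\delta$, the switch occurs with

$$\theta=2^{1-k}/K\ge\mu^{432m}/8\ge\mu^{433m}.$$

This gives $2^k\le\mu^{-432m}$ and (18). The algorithm does not use $\delta$, so letting $\delta\to0$ proves the assertion for almost every $(a,b)$. ∎

Global minimization is difficult in general, and the theorem does not remove that difficulty. It shows that, for fixed $m$, only an inverse polynomial accuracy is required of it. For some classes this makes the whole computation polynomial, as happens for binary problems in [2].

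**Corollary.** *In the setting of d), fix $m$, and let $f$ and all $g_i$ be sums of functions of one variable. With probability at least $1-\delta$, a point within any distance $\eta\in(0,1/4)$ of the unique global solution of (3) is found, with a certificate, in*

$$\operatorname{poly}\big(K/(\sigma\delta)\big)+O\big(n^3\log\log(1/\eta)\big)$$

*operations. Real arithmetic, comparisons, rounding, and evaluations of the one-variable functions and their first two derivatives are counted at unit cost.*

*Proof.* Take $y=0$, and write the constraint map of (3) as $\sum_jg^j(x_j)$. Both functions minimized in the first phase have the form

$$\sum_j\varphi_j(x_j)+\tfrac\rho2\Big\|\Big(\sum_jg^j(x_j)\Big)_+\Big\|^2.$$

Restrict each $x_j$ to a grid of mesh $h$, and round the vectors $g^j(x_j)-g^j(0)$ to $h\mathbb Z^m$. All Lipschitz constants involved are bounded by a fixed power of $1/\theta$. Hence, if $h$ is a suitable fixed power of $\theta$, each of these two modifications causes an error of at most $\varepsilon/4$.

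Before rounding, a partial sum of the vectors is a difference of two values of the constraint map, so its norm is at most $2K$. The rounded partial sums therefore take $O((K/h)^m)$ values. The usual dynamic programming recursion over $j$ solves the discrete problem and supplies $z$ and $\ell$ in a number of operations polynomial in $1/\theta$. The tests require only linear algebra. By d), the total cost of the first phase is polynomial.

Each subproblem (16) can be solved in $O(n^3)$ operations by examining its at most $2^m$ active sets. By b), $\lceil\log_2\log_2(1/\eta)\rceil$ steps with exact Hessians suffice. ∎

Without perturbation, exact separable minimization is NP-hard already for two constraints. The minimum of $\sum_j(x_j^2-1)^2$ subject to $\pm\sum_jw_jx_j\le0$ is zero precisely when the weights $w_j$ can be split into two groups of equal sum.

## 7. CONCLUSIONS

Under (H1) and (H2), the regularity hypotheses of [15] are exactly the condition for the certified switch described here. They hold for almost all linear and right-hand side perturbations. For a fixed number of constraints, they hold with inverse polynomial margins with high probability, although the number of local minima may be exponential in $n$. Global optimality is what makes this estimate possible: through (6), it confines the solutions of neighboring problems to one small ball.

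The growth estimate of Lemma 2 has a proof that is polynomial in both $n$ and $m$. The exponential dependence on $m$ comes from the search for a gap among the singular values and from the enumeration of active sets. Bounds on individual variables that may become active must at present be counted among the $m$ constraints. It remains open whether they can be admitted without raising the degree in (18), and whether a bound polynomial in both $n$ and $m$ holds.
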